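# Depth-Width Trade-offs without Chaos via a Converse to Barron's Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Telgarsky asked which functions cannot be approximated by shallow networks. Chatziafratis, Nagarajan, Panageas and Wang showed that iterates of chaotic interval maps are among them, and conjectured that chaos is the main source of such hardness. Their argument counts oscillations, so it says nothing about 1-Lipschitz functions on the unit ball. For such functions, the known exponential lower bound at constant accuracy assumes that the shallow network has bounded weights.

In this work, we answer Telgarsky's question for one hidden layer and Lipschitz targets, in every dimension $d$ and with no assumption on the weights. Up to polynomial factors, the ReLU width needed for uniform approximation equals the least Barron norm of an approximant. Thus Barron's sufficient condition is also necessary.

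We then prove a $2^{\Omega(d)}$ separation between two hidden layers and one, in $L_2$, with constant radius, Lipschitz constant and accuracy, against arbitrary weights and activations. This achieves a goal left open by Safran. Finally, we show that hardness is typical. A network with two hidden layers and random orthogonal weights needs width $2^{\tilde\Theta(\sqrt d)}$ at one hidden layer, although each of its layers is non-expansive.

## 1 Introduction

One hidden layer suffices to approximate any continuous function on a compact set, so the question in neural network expressivity is how wide that layer must be. Telgarsky [Tel16] constructed functions that are cheap for deep networks and exponentially expensive for shallow ones, and asked for a characterization of such functions. Chatziafratis, Nagarajan, Panageas and Wang [CNPW20] explained his example through dynamical systems. A cycle whose period is not a power of two forces the iterates of an interval map to oscillate exponentially often, and a small shallow network cannot follow them.

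These hard functions have exponential Lipschitz constants. Eldan and Shamir [ES16] and Daniely [Dan17] found a second, high-dimensional kind of hardness, but their targets also oscillate more and more as the dimension grows. Safran, Eldan and Shamir [SES19] asked whether depth helps when the radius of the domain, the Lipschitz constant and the accuracy are all constant. Safran, Reichman and Valiant [SRV25] showed that it does, provided the shallow network has at most exponential weights. Safran [Saf26] allowed arbitrary weights at the price of an exponential radius, and posed constant radius as an open goal.

We address both the characterization and the separation. Throughout, $d\ge2$, $\mathbb B$ is the closed Euclidean unit ball of $\mathbb R^d$, and $[t]_+=\max(t,0)$ acts coordinatewise on vectors. The letters $c,C$ denote positive absolute constants that may change from line to line.

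**Definition 1.1 (Width).** A *ridge function* is a map $x\mapsto\varphi(\langle w,x\rangle)$, where $\|w\|=1$ and $\varphi:[-1,1]\to\mathbb R$ is bounded and Borel. For $f:\mathbb B\to\mathbb R$, let $N_\varepsilon(f)$ be the least $N$ such that some network
$$g(x)=c_0+\sum_{i=1}^N c_i[\langle w_i,x\rangle-b_i]_+$$
with arbitrary real parameters satisfies $\sup_{\mathbb B}|f-g|\le\varepsilon$.

A network with one hidden layer of $N\ge1$ units is a sum of $N$ ridge functions, whatever its weights and its (locally bounded, Borel) activations are.

### 1.1 Barron's Theorem

Barron [Bar93] proved that a function with $\int\|\omega\|\,|\hat f(\omega)|\,d\omega\le K$ can be approximated to $L_2$ error $\varepsilon$ by $O(K^2/\varepsilon^2)$ sigmoidal units. Uniform versions appear in [Bar92, YSW95]. Since we allow an error, we apply his norm to the approximant.

**Definition 1.2 (Fourier mass).** Let $B_\varepsilon(f)$ be the infimum of $\sum_j|a_j|(1+\|\omega_j\|)$ over all finite sums $\sum_j a_j\cos(\langle\omega_j,x\rangle+\phi_j)$ that are within $\varepsilon$ of $f$ everywhere on $\mathbb B$.

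Barron's argument shows that small Fourier mass implies small width. The obstacle to a converse is cancellation: a few units with enormous weights can add up to a bounded function.

### 1.2 A Map without Chaos: A Motivating Example

Let $U$ be an orthogonal matrix, and consider the dynamical system $T(x)=[Ux]_+$ on $\mathbb B$. It never increases distances, so it has zero topological entropy. For a unit vector $v$, the observable
$$f(x)=\langle v,T^2(x)\rangle$$
is 1-Lipschitz. Along any segment of $\mathbb B$, it crosses an interval of length $\varepsilon$ at most $2/\varepsilon$ times. Counting oscillations therefore gives only a constant lower bound on the width.

Nevertheless, when $U$ is a normalized Hadamard matrix and $v=(1,\dots,1)/\sqrt d$, we will see that one hidden layer needs $2^{\Omega(\sqrt d)}$ units to approximate $f$ to constant accuracy.

### 1.3 Informal Statements of Main Theorems

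The first theorem is the characterization.

**Theorem 1.3.** For bounded $\Lambda$-Lipschitz functions on $\mathbb B$, each of $N_\varepsilon$ and $B_\varepsilon$ is at most a polynomial in the other, $d$, $\Lambda$ and $1/\varepsilon$, after changing $\varepsilon$ by a constant factor.

The second is a separation in which no scale grows with the dimension.

**Theorem 1.4.** There are a 1-Lipschitz function and an absolutely continuous distribution on $\mathbb B$ with the following properties. Two hidden ReLU layers of width $d$ achieve $L_2$ error $2^{-d}$. Every sum of $2^{d/13}$ ridge functions has $L_2$ error at least $1/8-o(1)$, while the zero function has error at most $1/8$.

In the third, the target is exactly a network, with the orthogonal initialization of [SMG14].

**Theorem 1.5.** Let $W,U$ be uniformly random orthogonal matrices and $v$ a uniformly random unit vector. With probability tending to one, approximating $\langle v,[U[Wx]_+]_+\rangle$ on $\mathbb B$ to a small constant accuracy with one hidden layer takes width $2^{\tilde\Theta(\sqrt d)}$. The lower bound holds in $L_2$ under a suitable distribution, for arbitrary weights and activations.

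The formal statements are Theorem 3.1, Theorem 4.1, and Theorem 4.3 with Corollary 4.6.

### 1.4 Other Related Work

The dynamical approach of [CNPW20] was sharpened in [CNP20, SC22] and related to topological entropy in [BZL20].

For one hidden layer with unrestricted weights, [ES16] uses a heavy-tailed distribution. Zhu and Ren [ZR27] show that, among product distributions, the least radius allowing an exponential separation for 1-Lipschitz targets is $\Theta(\sqrt d)$. So a distribution as in Theorem 1.4 cannot be a product. The separations in [Dan17, SRV25, BGO26] restrict the weights. Vardi and Shamir [VS20] remove large weights at the cost of extra layers, whereas Theorem 1.3 removes them without adding a layer.

Several of our ingredients have earlier sources:

- Placing the inner product modulo 2 on a well-separated set follows [SRV25].
- Polynomial kernels on the sphere are classical [NS64], and their action on ridge functions is the Funk–Hecke principle used in [Dan17].
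- Section 4.2 draws on bounded indistinguishability [BIVW16] and on the trace-norm method for XOR functions (see [LS09]).

## 2 Further Background: The Smoothing Lemma

Averaging a ridge function over noise typically makes it close to a polynomial, but large weights can amplify the remainder. We choose the noise so that there is no remainder.

**Lemma 2.1 (Smoothing Lemma).** For every $k\ge1$ there are absolutely continuous distributions $Q_x$ on $\mathbb B$, indexed by $x\in\mathbb B$, such that for $Y\sim Q_x$:

1. $\mathbb E\|Y-x\|^2\le 2d/k$ and $\mathbb E\|Y-x\|^{2d}\le(6d/k)^d$.
2. If $g$ is a sum of $N$ ridge functions and $x_{ab}=\alpha_a+\beta_b\in\mathbb B$, then the matrix $M_{ab}=\int g\,dQ_{x_{ab}}$ has rank at most $N(k+1)$.

*Proof.* Lift $x$ to $\hat x=(x,\sqrt{1-\|x\|^2})\in S^d$. Draw $\hat Y\in S^d$ with density proportional to $(1+\langle\hat x,y\rangle)^k$. The normalizing constant does not depend on $x$. Let $Y$ consist of the first $d$ coordinates of $\hat Y$.

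The variable $Z=\|\hat Y-\hat x\|^2/4$ has the law $\mathrm{Beta}(d/2,k+d/2)$. Hence
$$\mathbb E Z^m=\prod_{j=0}^{m-1}\frac{d/2+j}{k+d+j}.$$
Taking $m=1$ and $m=d$ gives item 1.

For item 2, fix a ridge function $\varphi(\langle w,\cdot\rangle)$, and put $\hat w=(w,0)$ and $s=\langle w,x\rangle$. Write
$$\hat x=s\hat w+\sqrt{1-s^2}\,x',\qquad y=t\hat w+\sqrt{1-t^2}\,y',$$
with unit vectors $x',y'\perp\hat w$. For uniform $y$, the vector $y'$ is uniform and independent of $t$. So $\mathbb E\varphi(\langle w,Y\rangle)$ is a constant times
$$\mathbb E_{t,y'}\Big[\varphi(t)\Big(1+st+\sqrt{(1-s^2)(1-t^2)}\,\langle x',y'\rangle\Big)^k\Big].$$
The odd moments of $\langle x',y'\rangle$ vanish, and the even ones do not depend on $x'$. This expression is therefore a polynomial of degree at most $k$ in $s$. Substituting $s=\langle w,\alpha_a\rangle+\langle w,\beta_b\rangle$ gives a matrix of rank at most $k+1$. Now sum over the $N$ ridge functions. ∎

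We also use three standard facts.

**(F1) Fejér approximation.** Let $\psi:[-1,1]\to[-1,1]$ be $L$-Lipschitz, and extend it by reflection to have period 4. Its $n$-th Fejér mean $\sum_{|j|\le n}a_je^{i\pi jt/2}$ is real, is bounded by 1, has $|a_j|\le1$, and is within $CL/\sqrt n$ of $\psi$.

**(F2) Mean central limit theorem** [CGS11]. Let $X_j$ be independent and centered, with $|X_j|\le\kappa$ and $\sum_j\mathbb EX_j^2=s^2$. If $h$ is 1-Lipschitz and $G$ is standard normal, then $|\mathbb Eh(\sum_jX_j)-\mathbb Eh(sG)|\le C\kappa$.

**(F3) Efron–Stein inequality** [BLM13]. If $Z$ is a function of independent variables and $Z_l$ does not depend on the $l$-th one, then $\operatorname{Var}Z\le\sum_l\mathbb E(Z-Z_l)^2$.

## 3 Fourier Mass Determines the Width

**Theorem 3.1.** Let $f:\mathbb B\to[-1,1]$ be $\Lambda$-Lipschitz, where $\Lambda\ge1$, and let $0<\varepsilon<1/4$. Then
$$B_{4\varepsilon}(f)\le\Big(\frac{(N_\varepsilon(f)+2)\,d\Lambda}{\varepsilon}\Big)^C,\qquad N_{4\varepsilon}(f)\le\Big(\frac{(B_\varepsilon(f)+2)\,d}{\varepsilon}\Big)^C.$$

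The second inequality is Barron's direction, and its proof is in Appendix A. This section proves the first.

### 3.1 Few crossings imply limited cancellation

**Warm up: the case of a line.** Let $G$ be a continuous piecewise linear function on an interval, with $|G|\le1$ and at most $N$ breakpoints $t_i$. Let $\Delta_i$ be its change of slope at $t_i$. The numbers $\Delta_i$ can be arbitrarily large. However, $G$ crosses each level at most $N+1$ times, so $\int|G'|\le2(N+1)$. For a Lipschitz function $\phi$ vanishing at the endpoints, integration by parts gives
$$\Big|\sum_i\Delta_i\phi(t_i)\Big|=\Big|\int\phi'G'\Big|\le2(N+1)\operatorname{Lip}(\phi).\tag{3.1}$$
Thus the weights look small to every Lipschitz test. We now transfer this statement to dimension $d$.

**Every dimension.** For $p=(w,b)\in\mathbb R^{d+1}$, write $h_p(x)=\langle w,x\rangle-b$. Let $\Pi=\{(w,b):\|w\|=1,\ |b|\le1\}$. The points $p$ and $-p$ describe the same hyperplane, so we identify them and use the metric
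$$\operatorname{dist}(p,q)=\min(\|p-q\|,\|p+q\|).$$
Since $[t]_+=(t+|t|)/2$, a network of width at most $N$ can be written on $\mathbb B$ as
$$g=\ell+\sum_i c_i|h_{p_i}|,\tag{3.2}$$
where $\ell$ is affine and there are at most $N$ distinct points $p_i=(w_i,b_i)\in\Pi$.

**Lemma 3.2 (Cancellation Lemma).** Let $g$ be as in (3.2), with $N\ge1$ and $|g|\le1$ on $\mathbb B$, and let $0<\delta\le1/4$. Suppose $\Phi:\Pi\to\mathbb R$ is 1-Lipschitz for $\operatorname{dist}$ and vanishes when $|b|\ge1-\delta$. Then
$$\Big|\sum_ic_i\Phi(p_i)\Big|\le CdN^5/\delta^2.$$

*Proof.* The hypotheses give $|\Phi|\le1$. Put
$$\gamma=\frac{\delta}{16N},\qquad r=\frac\delta8,\qquad\lambda=\frac r{24dN^2}.$$
Join $i$ and $j$ when $\operatorname{dist}(p_i,p_j)\le\gamma$. We bound the sum over one connected component $I$ at a time.

We may assume that $I$ contains an index, call it $0$, with $|b_0|<1-\delta$, since otherwise its sum is zero. Choose the signs of the $p_i$ so that $\|p_i-p_0\|\le\delta/16$ for $i\in I$. Within $I$, the metric $\operatorname{dist}$ then equals the Euclidean distance.

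*Choosing a line.* Let $y$ be uniform in the cube $b_0w_0+[-r/\sqrt d,r/\sqrt d]^d$. The segment
$$x(t)=y+tw_0,\qquad|t|\le3\delta/4,$$
lies in $\mathbb B$. Put $\beta_j=\langle w_j,w_0\rangle$. If $\beta_j=0$, unit $j$ is constant on the line. Otherwise its breakpoint is $t_j=-h_{p_j}(y)/\beta_j$. For $i\in I$ we have $\beta_i\ge1/2$ and $|h_{p_i}(y)|\le\delta/4$, so $|t_i|\le\delta/2$.

We claim that some $y$ satisfies
$$|t_i-t_j|\ge\lambda\operatorname{dist}(p_i,p_j)\quad\text{for all }i\in I\text{ and all }j\ne i\text{ with }\beta_j\neq0.\tag{3.3}$$
Fix such a pair, and put $\tau=\beta_j/\beta_i$ and $q=p_j-\tau p_i$. Since $|\beta_j|\le1$,
$$|t_i-t_j|\ge|h_{p_j}(x(t_i))|=|h_q(y)|.$$
Also $\|q\|\ge\|w_j-\tau w_i\|\ge\big|1-|\tau|\big|$. Therefore
$$\operatorname{dist}(p_i,p_j)\le\|q\|+\big|1-|\tau|\big|\,\|p_i\|\le3\|q\|.$$

Write $q=(w,b)$. If $\|w\|\le\|q\|/4$, then $|h_q|\ge\|q\|/2$ throughout $\mathbb B$. Otherwise some coordinate of $w$ has size at least $\|q\|/(4\sqrt d)$. Conditioning on the other coordinates of $y$ then gives
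$$\Pr\big[|h_q(y)|<s\big]\le\frac{4ds}{r\|q\|}.$$
Take $s=3\lambda\|q\|$. In both cases the pair violates (3.3) with probability at most $1/(2N^2)$, and a union bound proves the claim.

*Choosing a test.* Fix such a $y$. Set $\phi(t_i)=\Phi(p_i)/\beta_i$ for $i\in I$. Set $\phi=0$ at the other points $t_j$ of the segment and at its endpoints. Interpolate linearly. By (3.3), this is well defined, and its slopes are bounded as follows.

- For $i,j\in I$, we have $|\phi(t_i)-\phi(t_j)|\le6\operatorname{dist}(p_i,p_j)$, so the slope is at most $6/\lambda$.
- For $i\in I$ and $j\notin I$, the values differ by at most 2 and $|t_i-t_j|\ge\lambda\gamma$.
- Between $t_i$, $i\in I$, and an endpoint, the slope is at most $8/\delta$.

Hence $\operatorname{Lip}(\phi)\le2/(\lambda\gamma)$. For $i\in I$, the function $G(t)=g(x(t))$ changes slope by exactly $2c_i\beta_i$ at $t_i$. So (3.1) yields
$$\Big|\sum_{i\in I}c_i\Phi(p_i)\Big|\le\frac{2(N+1)}{\lambda\gamma}\le\frac{CdN^4}{\delta^2}.$$
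There are at most $N$ components. ∎

### 3.2 Small width implies small Fourier mass

Call a signed measure $\sigma$ on $\mathbb B$ *$K$-unbiased* if its total variation is at most 1 and
$$\Big|\int e^{i\langle\omega,x\rangle}d\sigma(x)\Big|\le\frac{1+\|\omega\|}{K}\quad\text{for all }\omega\in\mathbb R^d.$$

**Lemma 3.3.** In the setting of Theorem 3.1, let $N=N_\varepsilon(f)+2$ and $K=(Nd\Lambda/\varepsilon)^{C}$, with $C$ large enough. Then $|\int f\,d\sigma|\le2\varepsilon$ for every $K$-unbiased $\sigma$.

*Proof.* Take $g$ as in (3.2) within $\varepsilon$ of $f$. Then $|g|\le2$, so Lemma 3.2 applies to $g/2$.

Put $\delta=\varepsilon/(8\Lambda)$ and $\theta=1-3\delta$, and let $\eta$ be uniform in $[-\delta/\sqrt d,\delta/\sqrt d]^d$. Define $\sigma'$ by
$$\int u\,d\sigma'=\int\mathbb E\,u(\theta x+\eta)\,d\sigma(x).$$
This measure is absolutely continuous, has total variation at most 1, and is supported on $(1-2\delta)\mathbb B$. Each point moves by at most $4\delta$, so
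$$\Big|\int f\,d\sigma\Big|\le\frac{3\varepsilon}2+\Big|\int g\,d\sigma'\Big|.\tag{3.4}$$

*Halfspaces barely see $\sigma'$.* We claim that for all $p=(w,b)$ with $w\ne0$, and all $u\in\{1,x_1,\dots,x_d\}$,
$$\Big|\int u\operatorname{sign}(h_p)\,d\sigma'\Big|\le\beta:=C\frac d\delta K^{-1/7}.\tag{3.5}$$
We may assume $\|w\|=1$. Then $\langle w,\eta\rangle$ has density at most $d/(2\delta)$. The functions
$$\psi_0(t)=\mathbb E\operatorname{sign}(\theta t+\langle w,\eta\rangle-b),\qquad\psi_j(t)=\mathbb E\,\eta_j\operatorname{sign}(\theta t+\langle w,\eta\rangle-b)$$
are therefore bounded by 1 and $(d/\delta)$-Lipschitz. The integral in (3.5) is the $\sigma$-integral of $\psi_0(\langle w,x\rangle)$, or of
$$\theta x_j\psi_0(\langle w,x\rangle)+\psi_j(\langle w,x\rangle).$$
Replace each factor, including $x_j$, by its $n$-th Fejér mean. By (F1), this costs $Cd/(\delta\sqrt n)$. What remains is a sum of $O(n^2)$ exponentials with coefficients at most 1 and frequencies $O(n)$, whose $\sigma$-integral is $O(n^3/K)$. Choosing $n=\lceil K^{2/7}\rceil$ proves (3.5).

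*The network barely sees $\sigma'$.* Let $\chi(b)$ be an even, $(1/\delta)$-Lipschitz cutoff that equals 1 for $|b|\le1-2\delta$ and 0 for $|b|\ge1-\delta$. A unit with $|b_i|\ge1-2\delta$ is affine on $(1-2\delta)\mathbb B$. On that ball we can therefore write
$$g=\ell'+\sum_ic_i\chi(b_i)|h_{p_i}|,\tag{3.6}$$
with $\ell'$ affine.

For fixed $x$, the function $p\mapsto\chi(b)|h_p(x)|$ is $(C/\delta)$-Lipschitz on $\Pi$. Lemma 3.2 bounds the sum in (3.6) by $CdN^5/\delta^3$. The same bound follows for $\ell'$ on the smaller ball, and hence for each of its coefficients. Applying (3.5) to a hyperplane that misses $\mathbb B$ gives
$$\Big|\int\ell'\,d\sigma'\Big|\le Cd^2N^5\beta/\delta^3.$$

Next let $\Psi(p)=\int|h_p|\,d\sigma'$ for $p\in\mathbb R^{d+1}$. This function is even and Lipschitz, and $\Psi(0)=0$. By (3.5), its partial derivatives are at most $\beta$ in absolute value wherever $w\ne0$. So $\chi(b)\Psi(p)$ is $(C\sqrt d\,\beta/\delta)$-Lipschitz on $\Pi$, and Lemma 3.2 gives
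$$\Big|\sum_ic_i\chi(b_i)\Psi(p_i)\Big|\le Cd^2N^5\beta/\delta^3.$$

For the stated $K$, these two bounds add up to at most $\varepsilon/2$. Now use (3.4). ∎

*Proof of the first inequality of Theorem 3.1.* Let $\mathcal C$ be the convex hull of the functions
$$\frac{K\cos(\langle\omega,x\rangle+\phi)}{1+\|\omega\|},\qquad\omega\in\mathbb R^d,\ \phi\in\mathbb R.$$
Suppose that $f$ has uniform distance more than $2\varepsilon$ from $\mathcal C$. The Hahn–Banach and Riesz theorems give a signed measure $\sigma$ of total variation 1 with
$$\int f\,d\sigma>2\varepsilon+K\sup_\omega\frac{|\int e^{i\langle\omega,x\rangle}d\sigma|}{1+\|\omega\|}.$$
The left side is at most 1, so $\sigma$ is $K$-unbiased. This contradicts Lemma 3.3. Hence some element of $\mathcal C$ is within $4\varepsilon$ of $f$, and $B_{4\varepsilon}(f)\le K$. ∎

**Remark 3.4.** The network built in Appendix A has polynomially bounded weights. So, for uniform approximation of Lipschitz targets, arbitrary weights can be replaced by polynomial ones. The cost is a polynomial increase in width and a constant factor in the error.

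## 4 Weight-Independent Lower Bounds for Shallow Networks

Theorem 3.1 concerns uniform error and the ReLU activation. The lower bounds of this section hold for average error and for every activation. They rely on the Smoothing Lemma.

### 4.1 Warm up: Constant radius and the optimal exponent

**Theorem 4.1.** For all large $d$ there are a 1-Lipschitz function $F:\mathbb R^d\to[-\frac18,\frac18]$ and an absolutely continuous distribution $\mu$ on $\mathbb B$ such that:

1. A ReLU network with two hidden layers, width at most $d$ and weights $O(\sqrt d)$ takes values in $[-\frac18,\frac18]$ and equals $F$ outside a set of $\mu$-measure at most $4^{-d}$.
2. Every sum $g$ of at most $2^{d/13}$ ridge functions satisfies $\|g-F\|_{L_2(\mu)}\ge\frac18-2^{-cd}$.

*Proof.* Let $m=\lfloor d/2\rfloor$ and $n=\lfloor d/12\rfloor$. The binary entropy of $1/4$ is less than $5/6$. The Gilbert–Varshamov bound therefore gives a binary linear code of length $m$, dimension $n$ and distance at least $m/4$. We may assume that the first $n$ bits of a codeword are the message.

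Let $u(s)\in\{\pm1\}^m$ be the codeword of $s\in\{0,1\}^n$, with $+1$ standing for the bit 1. Put
$$x_{st}=\frac{(u(s),u(t))}{\sqrt d}\in\mathbb B,\qquad H_{st}=(-1)^{\langle s,t\rangle},$$
appending a zero coordinate if $d$ is odd. Distinct points $x_{st}$ are at distance at least $\sqrt{m/d}>1/2$. The summands of
$$F(x)=\sum_{s,t}H_{st}\min\Big(\tfrac18,\big[\tfrac14-\|x-x_{st}\|\big]_+\Big)$$
thus have disjoint supports, and $F$ is 1-Lipschitz.

Take $k=384d^2$ in Lemma 2.1. Draw $(s,t)$ uniformly, then draw $Y\sim Q_{x_{st}}$, and let $\mu$ be the law of $Y$. By Markov's inequality, the event
$$\mathcal E=\{\|Y-x_{st}\|\le1/(4\sqrt d)\}$$
fails with probability at most $(96d^2/k)^d=4^{-d}$. On $\mathcal E$ we have $F(Y)=H_{st}/8$.

For item 1, put $z_j=\sqrt d\,(x_j+x_{m+j})$ and
$$S=\sum_{j=1}^n\Big([z_j-\tfrac12]_+-[z_j-\tfrac32]_+\Big).$$
We always have $0\le S\le n$. On $\mathcal E$, each $z_j$ is within $1/2$ of $u(s)_j+u(t)_j$, so $S=\sum_js_jt_j$. The second layer computes the triangle wave
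$$\tfrac18\Big(1-2[S]_++4\sum_{j=1}^{n-1}(-1)^{j-1}[S-j]_+\Big),$$
which interpolates $(-1)^S/8$ at the integers of $[0,n]$.

For item 2, let $M_{st}=\int g\,dQ_{x_{st}}$. By Lemma 2.1, $M$ has rank $R\le2^{d/13}(k+1)$. All $2^n$ singular values of $H$ equal $2^{n/2}$. Jensen's inequality and the Eckart–Young theorem give
$$\mathbb E\big(g(Y)-H_{st}/8\big)^2\ge4^{-n}\|M-H/8\|_F^2\ge\frac{1-R2^{-n}}{64}.$$
Finally, $R2^{-n}\le2^{-cd}$, and $F(Y)-H_{st}/8$ has $L_2$ norm at most $2^{-d}$. The triangle inequality finishes the proof. ∎

**Remark 4.2.** The exponent has the right order. If $f$ is 1-Lipschitz, then $x\mapsto\int f\,dQ_x$ is within $\sqrt{2d/k}$ of $f$. It is a polynomial of degree at most $k$ in $\hat x$ that is even in the last coordinate, and hence a polynomial in $x$. So it is a sum of at most $\binom{k+d}{d}$ ridge polynomials. This number is $2^{O(d)}$ at any constant accuracy.

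### 4.2 Every orthogonal network with small entries

**Theorem 4.3.** There are absolute constants $c,\varepsilon_0>0$ with the following property. Let $W,U$ be orthogonal $d\times d$ matrices with $\kappa:=\max_{i,j}|U_{ij}|\le c$. Let $\|v\|=1$ and $\|v\|_1\ge\sqrt d/2$, and put
$$f(x)=\langle v,[U[Wx]_+]_+\rangle.$$
Then there is an absolutely continuous distribution $\mu$ on $\mathbb B$ such that every sum $g$ of $N$ ridge functions with $\|g-f\|_{L_2(\mu)}\le\varepsilon_0$ has
$$N\ge c\,2^{c/\kappa}/d.$$

Note that $f$ is 1-Lipschitz and $|f|\le1$ on $\mathbb B$. We will build two distributions that $f$ distinguishes and low-rank matrices do not.

**Two laws on the line.** Fix a nonzero, smooth, even function $\hat q\le0$ supported on $\{1\le|t|\le2\}$. It is the Fourier transform of a real, even Schwartz function $q$ with $\int q=0$. Let $\nu_1$ and $\nu_0$ be the probability laws proportional to the positive and negative parts of $q$. They are symmetric, all their moments are finite, and their characteristic functions agree on $[-1,1]$.

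The identity $|x|=\frac1\pi\int(1-\cos tx)\,t^{-2}dt$ gives
$$\int|x|\,q(x)\,dx=-\frac1\pi\int\hat q(t)\,t^{-2}dt>0.$$
By symmetry of the two laws,
$$\gamma_0:=\mathbb E_{\nu_1}[X]_+-\mathbb E_{\nu_0}[X]_+>0.$$
Put $A=\max(1,72/\gamma_0)$, an absolute constant. We will choose a small constant $\rho\in(0,1)$ below. No constant $C$ depends on $\rho$.

**Two laws on the inputs.** For $y\in\{0,1\}$, define a distribution $P_y$ on pairs $(a,b)\in\{\pm1\}^d\times\{\pm1\}^d$ as follows.

1. Draw $\xi_1,\dots,\xi_d$ independently. With probability $1-\rho$, set $\xi_i=0$. Otherwise set $\xi_i=AX_i$, where $X_i\sim\nu_y$ if $v_i\ge0$ and $X_i\sim\nu_{1-y}$ if $v_i<0$.
2. Put $\theta=U^\top\xi$. Given $\xi$, draw independent signs $\zeta_j$ with means $\frac12\sin\theta_j$.
3. Draw $a$ uniformly and independently, and put $b_j=a_j\zeta_j$.

Write $\mathbb E_y$ for expectation in this experiment. The input to the network is
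$$x_{ab}=\frac{W^\top(a+b)}{2\sqrt d}\in\mathbb B.$$
By the choice of $\nu_0$ and $\nu_1$,
$$\mathbb E_0e^{i\langle t,\theta\rangle}=\mathbb E_1e^{i\langle t,\theta\rangle}\quad\text{whenever }\|t\|_1\le\frac1{A\kappa}.\tag{4.1}$$
Indeed, $\langle t,\theta\rangle=\langle Ut,\xi\rangle$, and every coordinate of $Ut$ has size at most $1/A$. Let $D=\lfloor1/(A\kappa)\rfloor$. We take $c$ small enough that $D\ge2$.

**Claim 4.4.** If a matrix $M=(M_{ab})$ has rank $R$, then
$$|\mathbb E_1M_{ab}-\mathbb E_0M_{ab}|\le2^{-D}\sqrt R\,\|M\|_2,$$
where $\|M\|_2$ is the root mean square of its entries.

*Proof.* For $S\subseteq[d]$, write $a_S=\prod_{j\in S}a_j$. The density of $P_y$ with respect to the uniform distribution is $\sum_S\mathbb E_y[\zeta_S]\,a_Sb_S$, and
$$\mathbb E_y\zeta_S=2^{-|S|}\,\mathbb E_y\prod_{j\in S}\sin\theta_j.$$
For $|S|\le D$, expanding the sines and using (4.1) shows that this does not depend on $y$. For $|S|>D$, the two values differ by at most $2^{-D}$.

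Let $\hat M_{ST}$ be the uniform average of $M_{ab}a_Sb_T$. The matrix $\hat M$ has rank $R$ and Frobenius norm $\|M\|_2$. The difference in the claim is at most $2^{-D}\sum_S|\hat M_{SS}|$. This sum is at most the trace norm of $\hat M$, which is at most $\sqrt R\,\|M\|_2$. ∎

**Claim 4.5.** If $\rho$, and then $c$, are small enough constants, then $\mathbb E_1f(x_{ab})-\mathbb E_0f(x_{ab})\ge\rho$.

*Proof.* Let $z_j$ be the indicator of $a_j=b_j=1$. Then $[Wx_{ab}]_+=z/\sqrt d$, so
$$f(x_{ab})=\sum_i\frac{v_i}{\sqrt d}\,[(Uz)_i]_+,\qquad\sum_i\frac{|v_i|}{\sqrt d}\in\big[\tfrac12,1\big].$$
Given $\xi$, the $z_j$ are independent with means $p(\theta_j)$, where $p(t)=\frac14+\frac18\sin t$. Put $V=p(1-p)$. The conditional mean and variance of $(Uz)_i$ are
$$m_i=o_i+\frac{\xi_i+r_i}8,\qquad S_i=\sum_jU_{ij}^2V(\theta_j),$$
where $o=\frac14U\mathbf 1$ and $r=U(\sin\theta-\theta)$.

Let $\Gamma(m,s)=\mathbb E[m+sG]_+$, with $G$ standard normal. This function is 1-Lipschitz in each argument. By (F2),
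$$\Big|\mathbb E\big[[(Uz)_i]_+\mid\xi\big]-\Gamma(m_i,\sqrt{S_i})\Big|\le C\kappa.\tag{4.2}$$

*The variance is nearly constant.* The function $V$ is a trigonometric polynomial of degree 2. By (4.1), the number $s_i=(\mathbb E_yS_i)^{1/2}\le\frac12$ does not depend on $y$.

View $S_i$ as a function of $\xi$. Since $|V'|,|V''|\le1$ and $U$ is orthogonal,
$$\|\nabla S_i\|^2\le\sum_jU_{ij}^4\le\kappa^2,\qquad|\partial_l^2S_i|\le q_l:=\sum_jU_{ij}^2U_{lj}^2.$$
Here $q_l\le\kappa^2$ and $\sum_lq_l=1$, so $\sum_lq_l^2\le\kappa^2$.

Let $\xi^{(l)}$ be $\xi$ with its $l$-th coordinate set to zero. Taylor's formula gives
$$|S_i(\xi)-S_i(\xi^{(l)})|\le|\xi_l|\,|\partial_lS_i(\xi^{(l)})|+q_l\xi_l^2,$$
$$|\partial_lS_i(\xi^{(l)})|\le|\partial_lS_i(\xi)|+q_l|\xi_l|.$$
The variable $\xi_l$ is independent of $\xi^{(l)}$ and has bounded moments. So (F3) yields
$$\operatorname{Var}_yS_i\le C\sum_l\big(\mathbb E_y(\partial_lS_i(\xi))^2+q_l^2\big)\le C\kappa^2.$$
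Since $S_i\ge7/64$, it follows that
$$\mathbb E_y|\sqrt{S_i}-s_i|\le C\kappa.\tag{4.3}$$

*The sine is nearly linear.* Each $\theta_j$ is a sum of the independent symmetric variables $U_{lj}\xi_l$. Their second moments sum to at most $C\rho$. Their fourth and sixth moments sum to at most $C\kappa^2$. Expanding the sixth power gives $\mathbb E_y\theta_j^6\le C(\rho^3+\kappa^2)$.

Now use $|\sin t-t|\le|t|^3$, the orthogonality of $U$, and the Cauchy–Schwarz inequality:
$$\sum_i\frac{|v_i|}{\sqrt d}\,\mathbb E_y|r_i|\le\Big(\frac1d\,\mathbb E_y\|r\|^2\Big)^{1/2}\le C(\rho^{3/2}+\kappa).\tag{4.4}$$

*The main term.* Combining (4.2)–(4.4),
$$\Big|\mathbb E_yf(x_{ab})-\sum_i\frac{v_i}{\sqrt d}\,\mathbb E_y\Gamma\big(o_i+\tfrac{\xi_i}8,s_i\big)\Big|\le C(\rho^{3/2}+\kappa).$$
When we subtract the case $y=0$ from the case $y=1$, the contributions of $\xi_i=0$ cancel. The difference of the main terms is $\rho\sum_i|v_i|\Delta_i/\sqrt d$, where
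$$\Delta_i=\mathbb E_{\nu_1}\Gamma\big(o_i+\tfrac{AX}8,s_i\big)-\mathbb E_{\nu_0}\Gamma\big(o_i+\tfrac{AX}8,s_i\big).$$
Since $|\Gamma(o_i+t,s_i)-[t]_+|\le|o_i|+\frac12$, we have
$$\Delta_i\ge\frac{A\gamma_0}8-2|o_i|-1\ge8-2|o_i|.$$
Also $\sum_i|v_i||o_i|/\sqrt d\le\|o\|/\sqrt d=\frac14$. Therefore
$$\mathbb E_1f(x_{ab})-\mathbb E_0f(x_{ab})\ge3\rho-C(\rho^{3/2}+\kappa).$$
Choose $\rho$ so that $C\rho^{1/2}\le1$, and then $c$ so that $C\kappa\le\rho$. ∎

*Proof of Theorem 4.3.* Take $\varepsilon_0=\rho/16$, and take $k=\lceil128d/\rho^2\rceil$ in Lemma 2.1. Let $\mu_0,\mu_1,\mu_*$ be the laws of $Y\sim Q_{x_{ab}}$ when $(a,b)$ is drawn from $P_0$, $P_1$ and the uniform distribution, respectively. Put $\mu=(\mu_0+\mu_1+\mu_*)/3$.

Suppose $\|g-f\|_{L_2(\mu)}\le\varepsilon_0$. Then the error under each of the three components is at most $2\varepsilon_0$. Let $M_{ab}=\int g\,dQ_{x_{ab}}$. By Jensen's inequality,
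$$\|M\|_2\le\|g\|_{L_2(\mu_*)}\le2.$$
Since $f$ is 1-Lipschitz, Claim 4.5 and item 1 of Lemma 2.1 give
$$\mathbb E_1M_{ab}-\mathbb E_0M_{ab}\ge\rho-4\varepsilon_0-2\sqrt{2d/k}\ge\rho/2.$$
By Claim 4.4 and item 2 of Lemma 2.1,
$$N(k+1)\ge\operatorname{rank}M\ge\rho^24^D/16.$$
Since $k=O(d)$ and $D\ge1/(2A\kappa)$, the theorem follows. ∎

**Corollary 4.6.** Let $U$ be Haar distributed, let $v$ be uniform on the sphere, and let $W$ be any orthogonal matrix, possibly $U$ itself. With probability $1-o(1)$,
$$2^{c\sqrt{d/\log d}}\le N_{\varepsilon_0}(f)\le2^{C\sqrt d\log d}.$$
The lower bound also holds for sums of ridge functions in $L_2(\mu)$. For a normalized Hadamard matrix $U$ of large order and $v=\mathbf 1/\sqrt d$, the lower bound is $2^{c\sqrt d}$.

*Proof.* For Haar $U$ we have $\Pr[|U_{ij}|>t]\le2e^{-dt^2/2}$. So $\kappa\le3\sqrt{(\ln d)/d}$ with probability $1-o(1)$. Also $\|v\|_1/\sqrt d\to\sqrt{2/\pi}>1/2$ in probability. For a Hadamard matrix, $\kappa=1/\sqrt d$. The lower bounds follow from Theorem 4.3, and the upper bound is Claim A.1. ∎

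## 5 Further Discussions

### 5.1 Fourier Mass as a Natural Characterization

In [CNPW20], a periodic orbit certifies that the iterates of a map are hard. Here the certificate is a $K$-unbiased measure $\sigma$, with $K$ superpolynomial, against which $f$ has a noticeable integral. By Lemma 3.3, such a measure proves hardness against arbitrary weights. Conversely, Theorem 3.1 and the duality in its proof show that every hard Lipschitz function has one. Thus a Lipschitz function is hard for one hidden layer exactly when it detects a signal that no single plane wave of moderate frequency detects.

Chaos is not necessary for this. Taking $W=U$ in Corollary 4.6 gives a hard observable of the second iterate of a non-expansive map.

### 5.2 What Remains Open

Our lower bounds are for one hidden layer. Comparable bounds against networks of larger constant depth would imply new lower bounds for threshold circuits [VS20].

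The error is measured in $L_2$ or uniformly, and we do not bound the classification error of $\operatorname{sign}(g)$. The hard distribution in Theorem 4.3 depends on the network.

We do not know whether Theorem 3.1 holds for arbitrary ridge functions. We also do not know whether a polynomial-size network with two hidden layers that is itself globally 1-Lipschitz can require width $2^{\Omega(d)}$ on $\mathbb B$. The network in Theorem 4.1 agrees with a Lipschitz function only outside a set of measure $4^{-d}$, and Claim A.1 rules out orthogonal networks.

## A Appendix

*Proof of the second inequality of Theorem 3.1.* We use Maurey's sampling argument, as in [Bar93]. Let $K=B_\varepsilon(f)+2$, and take a cosine sum within $\varepsilon$ of $f$ with $\sum_j|a_j|(1+\|\omega_j\|)\le K$. Deleting the terms with $\|\omega_j\|>K/\varepsilon$ costs at most $\varepsilon$.

The remaining sum equals $K\,\mathbb Eu$, where the random function $u$ is either zero or a signed cosine, and is $(K/\varepsilon)$-Lipschitz. Take a net of $\mathbb B$ of radius $\varepsilon^2/(4K^2)$ and size $(K/\varepsilon)^{O(d)}$. By Hoeffding's inequality and a union bound, some average of $O(K^2\varepsilon^{-2}d\log(K/\varepsilon))$ samples of $Ku$ is within $\varepsilon/2$ of $K\,\mathbb Eu$ on the net. It is then within $\varepsilon$ on all of $\mathbb B$.

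Finally, replace each sampled cosine by a piecewise linear interpolant with error $\varepsilon/K$. This takes $O(K^2/\varepsilon^2)$ ReLU units with polynomially bounded weights. The total error is at most $4\varepsilon$. ∎

**Claim A.1.** For all orthogonal $W,U$, all unit vectors $v$ and all $0<\varepsilon<1/4$, the function $f(x)=\langle v,[U[Wx]_+]_+\rangle$ satisfies
$$N_{4\varepsilon}(f)\le(d/\varepsilon)^{C\sqrt d/\varepsilon}.$$

*Proof.* By (F1), the inner ReLU can be replaced on $[-1,1]$ by a trigonometric polynomial of order $O(d/\varepsilon^2)$ with error $\varepsilon/(2\sqrt d)$. This moves the output of the first layer by at most $\varepsilon/2$ in Euclidean norm, and so changes $f$ by at most $\varepsilon/2$. Each input to the second layer now lies in $[-2,2]$. It is a trigonometric sum whose total coefficient size and frequencies are at most $(d/\varepsilon)^C$.

By Jackson's theorem, a polynomial of degree $k=O(\sqrt d/\varepsilon)$ approximates the outer ReLU on $[-2,2]$ within $\varepsilon/(2\sqrt d)$. Since $\|v\|_1\le\sqrt d$, this costs another $\varepsilon/2$. The polynomial is bounded by 3 on $[-2,2]$, so its coefficients have total size at most $C^k$. Expanding the powers gives $B_\varepsilon(f)\le(d/\varepsilon)^{Ck}$. Now apply the second inequality of Theorem 3.1. ∎
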